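# WHEN ONE RECONSTRUCTION REVEALS THE WHOLE PRIOR: IDENTIFYING LOCAL REGULARIZERS BEYOND THE REACH OF THE SOLVER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A solver for an underdetermined inverse problem outputs only a thin set of images. Recent work shows that the covariance of its re-solves identifies the curvature of its regularizer along this set, and no further. That limit concerns arbitrary regularizers, whereas many learned ones have a finite receptive field. We study such regularizers on large periodic grids, for operators that measure an open band of frequencies.

First, let the regularizer be convolutional, smooth, strongly convex and not quadratic, and let the operator miss another open band. We prove that **one reconstruction** from a measurement with Gaussian noise identifies the regularizer within any compact class, to any fixed accuracy, up to scale and a linear term. The failure probability is exponentially small in the number of pixels. The test does not use the measurement, the operator or the noise level. Quadratic regularizers are a true exception.

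Second, let the operator and the perturbation level be known, and let the local regularizer be possibly nonconvex and spatially varying. If the measured band makes the problem uniformly well posed at one reconstruction, the response there determines the **entire Hessian**, with a Lipschitz constant independent of the image size. If it does so at every image, the solver determines the regularizer on the whole image space.

No result assumes generic weights. The required image sizes come from compactness and are not explicit.

## 1 INTRODUCTION

Tomographic and Fourier measurements usually leave part of an image undetermined, and a learned regularizer is now a common way to supply the rest. Many such regularizers are built from convolutions, including Fields of Experts (Roth & Black, 2009), ridge regularizers (Goujon et al., 2023), input-convex networks (Mukherjee et al., 2020) and total deep variation (Kobler et al., 2020). Someone who audits a solver wants to know which regularizer it contains. Often the only evidence is an image that the solver produced.

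Even unlimited access seems insufficient. With $m$ measurements and $n>m$ pixels, the outputs of a Lipschitz solver form a set of dimension at most $m$, and the optimality condition constrains the regularizer only there. We therefore ask:

*Can a solver reveal its prior at images that it never outputs, and can a single output be enough?*

The closest result is due to Anonymous (2027), who study the *response* of a solver, that is, the first-order covariance of its outputs under random perturbations of one measurement. Given the operator and the perturbation level, the response determines the Hessian of the regularizer on the subspace in which the reconstruction can move. They also show that changes of the Hessian that vanish on this subspace are invisible, and they find empirically that priors are hard to tell apart from reconstructions. Their theorem places no structure on the regularizer, so it leaves both parts of the question open for convolutional priors.

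**Our approach.** We play locality in space against locality in frequency. At a reconstruction, the gradient of the true regularizer contains no unmeasured frequency, so its spectrum has a hole. The gradient of any other candidate is an almost local function of the true gradient. We show that if this function also leaves a hole, then each of its derivatives leaves a larger one. Eventually the hole covers all frequencies, which forces the function to be linear. For the response, we prove a unique continuation principle that lets the solver move every small window of the image in every direction.

**Main contributions.** For large periodic images and operators that measure an open band of frequencies, we obtain the following.

- If the operator also misses a band, one noisy reconstruction identifies every smooth, strongly convex, non-quadratic convolutional prior within a compact class, up to scale and a linear term (Section 3).
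- Under a uniform well-posedness condition that allows nonconvex priors, the response stably determines the entire Hessian of a local prior. When the condition holds globally, the solver determines the prior everywhere (Section 4).
- We give counterexamples for quadratic priors, for inpainting and for a weaker well-posedness condition. We also determine, up to a factor depending on the conditioning and the spatial dimension, how many measurements identify strongly convex local priors (Section 5).

## 2 RELATED WORK

**Identifying an objective from its solver.** A proximal map determines its convex potential (Moreau, 1965), and gradient queries determine certain networks (Milli et al., 2019). In both cases the queries range over the whole space. Inverse optimization fits an objective through optimality residuals (Keshavarz et al., 2011), and Anonymous (2027) use such a residual, with a known operator, as a baseline. Vonderfecht & Liu (2022) attribute super-resolution networks from their outputs empirically. Our score is a part of the optimality residual that can be evaluated without the measurement, and our contribution is the proof that wrong priors fail it.

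**Nonlinear distortion of band-limited signals.** Memoryless nonlinearities spread the spectrum of a band-limited Gaussian process, with polynomials playing a special role (Wise et al., 1977). Out-of-band energy has been minimized to undo such distortions blindly (Doğançay, 2005), and our score borrows this idea. Here the nonlinearity is implicit and has infinite memory, its input is not Gaussian, and the location of the hole is unknown.

**Locality and unique continuation.** Sparse Jacobians and Hessians can be recovered from a few chosen products (Curtis et al., 1974; Powell & Toint, 1979). In our setting, the unknown Hessian itself decides which products are available. Shift invariance alone gives no access to the null space of a shift-equivariant operator (Tachella et al., 2023), so locality is essential. The route from unique continuation to identification is familiar from the fractional Calderón problem (Ghosh et al., 2020; Covi et al., 2022). Our continuation lemma is a different one. Its proof combines the weights of Combes & Thomas (1973) with the cutoffs of Ingham (1934).

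## 3 THE HOLE SCORE

We define the score in Section 3.1, show that it rejects wrong priors in Section 3.2, and derive identification procedures in Section 3.3.

### 3.1 The True Gradient Has a Hole in Its Spectrum

**Notation.** Images are real arrays on $\Lambda=(\mathbb Z/N\mathbb Z)^d$, with $n=N^d$ pixels. Frequencies lie in $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Distances $|\cdot|$ between pixels or frequencies use the maximum norm, balls are open, and $\|\cdot\|$ is the Euclidean or spectral norm. The *convolution with symbol* $g$ multiplies the Fourier transform by $g$, on $\Lambda$ or on $\mathbb Z^d$. We write $P_U$ for the convolution with symbol $\mathbf 1_U$.

For $A\in\mathbb R^{m\times n}$, the solver returns a minimizer $\hat x(b)$ of $\frac12\|Ax-b\|^2+R(x)$, where $R$ includes the regularization parameter. Thus

$$\nabla R(\hat x(b))=A^\top\big(b-A\hat x(b)\big).\tag{1}$$

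Fix a continuous even function $k:\mathbb T^d\to[0,1]$ that is not identically zero. Let $K$ be the convolution with symbol $k$, and call $\Omega=\{k>0\}$ the *measured band*.

**Assumption A1 (Measured band).** *The operator satisfies $K\preceq A^\top A\preceq I$.*

The band may be arbitrarily narrow, and $A$ need not be a convolution. After scaling, Assumption A1 covers blur, low-pass filtering, single-coil MRI with a fully sampled center of fixed relative size, and the missing-wedge model of limited-angle tomography.

**Local priors.** Fix an integer $r\ge1$, and let $S=\{-r,\dots,r\}^d$ and $Q=\{0,\dots,r\}^d$. We always take $N>2r$. A *window* is a translate of $S$. A matrix $H$ is *$r$-local* if $H_{ij}=0$ for $|i-j|>r$. A differentiable regularizer is *$r$-local* if $\partial_iR(x)$ depends only on $x_{i+S}$.

A *smooth convolutional prior* has the form $R(x)=\sum_{i\in\Lambda}V(x_{i+Q})$, where $V$ is $C^\infty$ with bounded derivatives of each order at least two. Then

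$$\partial_iR(x)=f(x_{i+S})$$

for a function $f:\mathbb R^S\to\mathbb R$ that does not depend on $N$. We call $f$ the *force* of the prior. It determines $R$ up to a constant, at every image and on every grid. Primes denote a candidate prior, never a derivative.

**The score.** A ball $U\subset\mathbb T^d$ is a *hole* of $A$ if $AP_U=0$. Low-pass filters, missing wedges and MRI masks that omit the corners of the frequency domain have holes. Equation (1) then gives $P_U\nabla R(\hat x(b))=0$. For a radius $\delta>0$, we define the *hole score* of a candidate $R'$ with force $f'$ as

$$\operatorname{score}(f';x)=\frac1{\sqrt n}\ \inf_{U}\ \|P_U\nabla R'(x)\|,\tag{2}$$

where $U$ ranges over all balls of radius $\delta$. It costs one gradient evaluation, one Fourier transform and a moving sum.

### 3.2 Wrong Priors Leave No Hole

The forces in $[f]=\{\beta f+\gamma:\beta,\gamma\in\mathbb R\}$ correspond to the priors $\beta R+\gamma\sum_ix_i$. They keep every hole that avoids the zero frequency, so the score cannot separate them.

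A *compact class* is a set of forces that have a common Lipschitz constant and form a compact set under locally uniform convergence. Examples are a finite list, a softplus network with weights in a compact set, and the nonparametric class given by bounds on $\nabla V(0)$ and on each higher derivative of $V$. Its members need not be convex.

**Assumption A2 (True prior).** *$R$ is a smooth convolutional prior, $\nabla^2R\succeq\mu I$ on every grid for some $\mu>0$, and its force $f$ is not affine.*

Examples are non-quadratic Fields of Experts with log-cosh potentials and convolutional input-convex softplus networks, each with an arbitrarily small ridge term $\frac\mu2\|x\|^2$.

**Theorem 1 (One reconstruction reveals the prior).** *Let $R$ satisfy Assumption A2, and let $\mathcal F$ be a compact class disjoint from $[f]$. Fix $k$ and $\sigma,\delta,B>0$. There are $\varepsilon>0$ and $N_0$ with the following property. Let $N\ge N_0$, let $A$ satisfy Assumption A1, and let $b=b_0+\sigma\xi$, where $\|b_0\|\le B\sqrt n$ and $\xi\sim\mathcal N(0,I_m)$. Then, with probability at least $1-e^{-\varepsilon n}$,*

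$$\operatorname{score}(f';\hat x(b))\ge\varepsilon\qquad\text{for all }f'\in\mathcal F .$$

*If $A$ has a hole of radius $\delta$, then $\operatorname{score}(f;\hat x(b))=0$ for every $b$.*

Thus a wrong prior puts a fixed amount of energy per pixel into every frequency ball of radius $\delta$. The noiseless measurement $b_0$ is arbitrary apart from its size, so no model of the underlying image is needed. The proof is in Sections A.2 and A.3.

### 3.3 Identification Requires No Access to the Solver

**Corollary 2 (Attribution and recovery).** *Let $R$, $A$ and $b$ be as in Theorem 1, and let $A$ have a hole $U$ of radius $\delta$. For each fixed choice of candidates below, there is $\varepsilon>0$ such that the conclusion holds with probability at least $1-e^{-\varepsilon n}$ for all large $N$.*

*(a) In a finite list whose only member of $[f]$ is $f$, the force $f$ has the strictly smallest score at every $x$ with $\|x-\hat x(b)\|\le\varepsilon\sqrt n$.*

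*(b) Let $\mathcal C\ni f$ be a compact class, and let $\mathcal O$ be an open neighborhood of $\mathcal C\cap[f]$ in $\mathcal C$. Every minimizer of $\operatorname{score}(\cdot\,;\hat x(b))$ over $\mathcal C$ lies in $\mathcal O$.*

*(c) Let $\mathcal V\supseteq[f]$ be a finite-dimensional space of forces, and let $0\notin U$. The solutions $f'\in\mathcal V$ of the linear system $P_U\nabla R'(\hat x(b))=0$ are exactly the members of $[f]$.*

Parts (a) and (b) use only the image, the candidates and $\delta$. Part (a) tolerates a small error per pixel that does not shrink with $n$, such as rounding or incomplete convergence. Part (c) gives exact recovery by linear algebra when a hole is known.

## 4 THE RESPONSE IDENTIFIES THE ENTIRE CURVATURE OF A LOCAL PRIOR

We now let the operator be known, and we drop convexity and translation invariance. Suppose that $R$ is $C^2$ near $\hat x_0=\hat x(b_0)$ and that the solver is continuous at $b_0$. Put $H=\nabla^2R(\hat x_0)$ and $G=A^\top A+H$. When $G\succ0$, the implicit function theorem makes the solver $C^1$ near $b_0$, with Jacobian $J=G^{-1}A^\top$ there. Its response at perturbation level $\sigma$ is $\sigma^2\Gamma$, where $\Gamma=JJ^\top$ (Fessler, 1996).

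**Assumption A3 (Well-posedness from the measured band).** *$H$ is symmetric and $r$-local, $\|H\|\le M$, and $K+H\succeq\mu I$ with $\mu>0$.*

If $A$ is a convolution with a continuous symbol, we can take $K=A^\top A$. The last condition is then the assumption $G\succ0$ of Anonymous (2027), with a constant that is uniform in the image size.

**Theorem 3 (The response determines the Hessian).** *There are $c>0$ and $N_0$, depending only on $d,r,k,\mu,M$, such that the following holds for $N\ge N_0$ under Assumptions A1 and A3.*

*(a) Every $u$ supported in a window satisfies $\|AG^{-1}u\|\ge c\|u\|$.*

*(b) Let $H'$ be symmetric and $r$-local, with $\|H'\|\le M$ and $A^\top A+H'\succ0$, and define $\Gamma'$ accordingly. In the Frobenius norm,*

$$\|H-H'\|_F\le\frac{(1+M)^2}{2\mu c^2}\,\|\Gamma-\Gamma'\|_F .$$

*(c) Let $R$ and $R'$ be $r$-local, with solvers that agree near $b_0$. Then $\nabla R=\nabla R'$ on a neighborhood of $\hat x_0$ in $\mathbb R^n$. If both are real analytic on $\mathbb R^n$, they differ by a constant.*

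Under these assumptions, no nonzero invisible change of curvature of the kind constructed by Anonymous (2027) is $r$-local. A global version needs neither analyticity nor second derivatives, so it also applies to spline regularizers.

**Theorem 4 (The solver reaches every patch).** *Let $A$ satisfy Assumption A1. Let $R$ be $r$-local with an $M$-Lipschitz gradient, and let $R(x)+\frac12\langle x,Kx\rangle$ be $\mu$-strongly convex. Take $c$ and $N\ge N_0$ from Theorem 3. For every $b_0$, every pixel $i$ and every $p\in\mathbb R^S$, there is a measurement $b$ with*

$$\hat x(b)_{i+S}=p,\qquad \|b-b_0\|\le\frac2c\,\|p-\hat x(b_0)_{i+S}\| .$$

*Consequently, any $r$-local regularizer with the same solver differs from $R$ by a constant on all of $\mathbb R^n$.*

The outputs may fill only a small fraction of the dimensions, but they contain every local pattern. The behavior of the solver on one such inverse problem therefore fixes the objective that the same prior defines for every other problem.

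## 5 WHERE IDENTIFICATION FAILS

**Proposition 5 (Three obstructions).**

*(a) Let $A$ be a convolution with a continuous even symbol $a:\mathbb T^d\to[0,1]$. Let $R$ and $R'$ be convolutional quadratic forms that are strongly convex, uniformly in $N$. There are $\theta>0$ and an operator $A'$ of the same kind, whose symbol has the same zeros as $a$, such that the solver of $(A',R')$ satisfies $\hat x'(b/\theta)=\hat x(b)$ for every $b$ and $N$.*

*(b) If $Az=0$ for some nonzero $z$ supported in a translate of $Q$, then two strongly convex $r$-local priors with different Hessians have the same solver.*

*(c) Theorems 3 and 4 are false if $K$ is replaced by $A^\top A$ in their well-posedness conditions.*

By (a), no method can extend Theorem 1 to quadratic priors when the acquisition is unknown. Part (b) applies to inpainting, and to every operator with fewer than $(r+1)^d$ rows. For a designed operator, this count has the right order in $r$.

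**Proposition 6 (The number of measurements need not grow with the image).** *Let $\kappa=M/\mu\ge2$ and $L=r\lceil C_d\,\kappa\log\kappa\rceil$, where $C_d$ is a large constant depending only on $d$. If $L$ divides $N$, there is an operator with $L^d$ rows whose solver determines every $r$-local $C^2$ prior with $\mu I\preceq\nabla^2R\preceq MI$, up to a constant, among all $r$-local priors.*

## 6 CONCLUSION

A finite receptive field changes what a solver can hide. On large grids, and when one frequency band is measured and another is missed, a single noisy reconstruction identifies a smooth, strongly convex convolutional prior unless that prior is quadratic. With a known operator and uniform well-posedness, the response also identifies the full curvature of nonconvex local priors.

Two limitations remain. Theorem 1 does not cover nonconvex or nonsmooth true priors. The constants in Theorems 1, 3 and 4 are not explicit, and we report no experiments, so the image sizes needed in practice are unknown.

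## REFERENCES

Anonymous. Where priors leave fingerprints: Identifying learned regularizers from reconstruction response. Submitted to ICLR, 2027. See also arXiv:2612.50786.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

J.-M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 34, 1973.

G. Covi, K. Mönkkönen, J. Railo, and G. Uhlmann. The higher order fractional Calderón problem for linear local operators: Uniqueness. *Adv. Math.*, 399, 2022.

A. Curtis, M. Powell, and J. Reid. On the estimation of sparse Jacobian matrices. *J. Inst. Math. Appl.*, 13, 1974.

S. Demko, W. Moss, and P. Smith. Decay rates for inverses of band matrices. *Math. Comp.*, 43, 1984.

K. Doğançay. Blind compensation of nonlinear distortion for bandlimited signals. *IEEE Trans. Circuits Syst. I*, 52, 2005.

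I. Ekeland. On the variational principle. *J. Math. Anal. Appl.*, 47, 1974.

J. Fessler. Mean and variance of implicitly defined biased estimators. *IEEE Trans. Image Process.*, 5, 1996.

T. Ghosh, M. Salo, and G. Uhlmann. The Calderón problem for the fractional Schrödinger equation. *Anal. PDE*, 13, 2020.

A. Goujon, S. Neumayer, P. Bohra, S. Ducotterd, and M. Unser. A neural-network-based convex regularizer for inverse problems. *IEEE Trans. Comput. Imaging*, 9, 2023.

L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

A. Ingham. A note on Fourier transforms. *J. London Math. Soc.*, 9, 1934.

A. Keshavarz, Y. Wang, and S. Boyd. Imputing a convex objective function. *IEEE Int. Symp. Intelligent Control*, 2011.

E. Kobler, A. Effland, K. Kunisch, and T. Pock. Total deep variation for linear inverse problems. *CVPR*, 2020.

S. Milli, L. Schmidt, A. Dragan, and M. Hardt. Model reconstruction from model explanations. *Conf. on Fairness, Accountability, and Transparency*, 2019.

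J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, 93, 1965.

S. Mukherjee, S. Dittmer, Z. Shumaylov, S. Lunz, O. Öktem, and C.-B. Schönlieb. Learned convex regularizers for inverse problems. Preprint, 2020.

M. Powell and P. Toint. On the estimation of sparse Hessian matrices. *SIAM J. Numer. Anal.*, 16, 1979.

S. Roth and M. Black. Fields of experts. *Int. J. Comput. Vis.*, 82, 2009.

J. Tachella, D. Chen, and M. Davies. Sensing theorems for unsupervised learning in linear inverse problems. *JMLR*, 24, 2023.

J. Vonderfecht and F. Liu. Fingerprints of super resolution networks. *TMLR*, 2022.

G. Wise, A. Traganitis, and J. Thomas. The effect of a memoryless nonlinearity on the spectrum of a random process. *IEEE Trans. Inform. Theory*, 23, 1977.

## APPENDIX OUTLINE

| Main-text item | Proof |
|---|---|
| Theorem 1 and Corollary 2 | Sections A.2 and A.3 |
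| Theorems 3 and 4 | Sections A.4 and A.5 |
| Propositions 5 and 6 | Section A.6 |

## A PROOFS AND SUPPORTING RESULTS

### A.1 Notation and standard facts

We write $\ell^2=\ell^2(\mathbb Z^d;\mathbb R)$, $e_\omega(j)=\exp(\sqrt{-1}\,\omega\cdot j)$ and $\operatorname{sinc}t=\sin(t)/t$. The Fourier transform of $z$ is $\tilde z(\omega)=\sum_jz_je_{-\omega}(j)$. Let $W$ be the closure of $K\ell^2$. It consists of the sequences in $\ell^2$ whose transform vanishes almost everywhere outside $\Omega$.

A bounded complex sequence *has no spectrum* in an open set if its transform, as a distribution, vanishes there. This property survives bounded pointwise limits, because test functions have summable Fourier coefficients.

**Decay of inverses** (cf. Demko et al., 1984). Let $H$ be $r$-local with $\mu I\preceq H\preceq MI$ and $M>\mu$. In the series $H^{-1}=M^{-1}\sum_{q\ge0}(I-H/M)^q$, the $q$-th term is $qr$-local. Hence, if the supports of $u$ and $u'$ are at distance at least $t$,

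$$|\langle u',H^{-1}u\rangle|\le\mu^{-1}(1-\mu/M)^{t/r}\|u\|\|u'\|.\tag{3}$$

**Gaussian concentration** (Boucheron et al., 2013, Theorem 5.6). An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$.

**Denjoy's theorem** (a case of Hörmander, 1983, Theorem 1.3.8). Suppose that $g\in C^\infty(\mathbb R)$ satisfies $\sup|g^{(p)}|\le(Cp\log p)^p$ for all $p\ge2$. If $g$ vanishes on an interval, then $g=0$.

### A.2 A hole grows under differentiation

For any $x\in\mathbb R^{\mathbb Z^d}$, define $\nabla R(x)_i=f(x_{i+S})$, and let $H(x)$ be the matrix of its partial derivatives. This matrix is symmetric, $r$-local and bounded uniformly in $x$. Its $j$-th column depends only on $x_{j+S}$. Under Assumption A2 we have $H(x)\succeq\mu I$, because a finitely supported test vector fits in a large grid.

Fix $x^0\in\mathbb R^{\mathbb Z^d}$ and, for $v\in\ell^2$, put

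$$E(v)=\nabla R(x^0+v)-\nabla R(x^0).$$

Define $H'$ and $E'$ in the same way from a force $f'$. Since forces have bounded derivatives of every positive order, $E$ and $E'$ are smooth Lipschitz maps of $\ell^2$.

**Lemma 7 (Rigidity).** *Let $R$ satisfy Assumption A2, and let $U\subset\mathbb T^d$ be nonempty and open. If $E'(v)$ has no spectrum in $U$ whenever $E(v)\in W$, then $f'\in[f]$.*

*Proof.* The map $E$ is Lipschitz and strongly monotone, so it is a bijection of $\ell^2$. Its inverse is Lipschitz and, by the inverse function theorem, smooth. Let $\Theta=E'\circ E^{-1}$. Then $\Theta(0)=0$, and $\Theta(w)$ has no spectrum in $U$ for $w\in W$.

*Step 1: the derivatives of $\Theta$ are exponentially local.* For a tuple $\mathbf j=(j_1,\dots,j_p)$ of lattice points, define a sequence $t^{\mathbf j}(w)$ by

$$t^{\mathbf j}(w)_i=\partial_{i+j_1}\cdots\partial_{i+j_p}\Theta_i(w).$$

We claim that there are $\alpha>0$ and constants $C_p$ such that, for $p\ge1$ and all $w\in\ell^2$,

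$$\|t^{\mathbf j}(w)\|_\infty\le C_p\,e^{-\alpha(|j_1|+\dots+|j_p|)/p}.\tag{4}$$

By (3), we can choose $\alpha$ with $|(H(x)^{-1})_{jj'}|\le\mu^{-1}e^{-2\alpha|j-j'|}$. Fix $i$, and let $\|y\|_{(\theta)}=\sup_je^{-\theta|j-i|}|y_j|$. Then $H(x)^{-1}$ is bounded in this norm, uniformly in $x$, $i$ and $0\le\theta\le\alpha$. By locality,

$$\|D^qE(v)[y_1,\dots,y_q]\|_{(\theta_1+\dots+\theta_q)}\le C_q\prod_l\|y_l\|_{(\theta_l)}$$

whenever $\theta_l\ge0$ and $\sum_l\theta_l\le\alpha$. The same holds for $E'$.

The first derivative of $E^{-1}$ is $H^{-1}$. For $q\ge2$, differentiate $E\circ E^{-1}=\mathrm{id}$ a total of $q$ times. This expresses $D^q(E^{-1})$ as $-H^{-1}$ applied to a finite sum of derivatives of $E$, evaluated on lower derivatives of $E^{-1}$. With $\theta=\alpha/p$, induction on $q\le p$ gives

$$\|D^q(E^{-1})(w)[y_1,\dots,y_q]\|_{(q\theta)}\le C_q\prod_l\|y_l\|_{(\theta)},$$

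after enlarging the constants. The chain rule gives the same bound for $\Theta$. The unit vector at $i+j$ has norm $e^{-\theta|j|}$, so taking unit vectors and reading coordinate $i$ proves (4).

*Step 2: each derivative enlarges the hole.* Define open sets by $U_0=U$ and $U_{p+1}=\{\eta-\omega:\eta\in U_p,\ \omega\in\Omega\}$. We claim that $t^{\mathbf j}(w)$ has no spectrum in $U_p$, for every $w\in W$ and every tuple of length $p$. For $p=0$, this is the hypothesis.

Assume the claim for $p$, and differentiate $t^{\mathbf j}$ at $w\in W$ in a direction $y\in W$. By (4), the difference quotients converge boundedly and pointwise. Hence the sequence

$$i\longmapsto\sum_jt^{(\mathbf j,j)}(w)_i\,y_{i+j}$$

has no spectrum in $U_p$. Since $\Omega=-\Omega$, this extends by linearity to complex square-summable $y$ with spectrum in $\Omega$.

For $\omega\in\Omega$, take $y_i=e_\omega(i)\prod_{l=1}^d\operatorname{sinc}(\epsilon i_l)$, whose spectrum lies within distance $\epsilon$ of $\omega$. Let $\epsilon\to0$ and divide the limit by $e_\omega(i)$. We find that

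$$\tau^\omega:=\sum_je_\omega(j)\,t^{(\mathbf j,j)}(w)\quad\text{has no spectrum in }U_p-\omega .$$

Now let $\eta\in U_p-\omega_0$ with $\omega_0\in\Omega$. Some neighborhood $O$ of $\eta$ lies in $U_p-\omega$ for all $\omega$ near $\omega_0$. For $\psi\in C_c^\infty(O)$, the function

$$\omega\longmapsto\big\langle\widetilde{\tau^\omega},\psi\big\rangle=\sum_je_\omega(j)\,\big\langle\widetilde{t^{(\mathbf j,j)}(w)},\psi\big\rangle$$

vanishes near $\omega_0$. Its coefficients decay exponentially by (4), so it is real analytic on $\mathbb T^d$. All its coefficients therefore vanish. Thus no $t^{(\mathbf j,j)}(w)$ has spectrum in $O$, which proves the claim for $p+1$.

*Step 3: $\Theta$ is linear.* Since $\Omega$ contains a ball, $U_p=\mathbb T^d$ for some $p\ge2$. All derivatives of $\Theta_i$ of order $p$ then vanish at points of $W$. For $w\in W$, the function $s\mapsto\Theta_i(sw)$ is thus a polynomial. It is Lipschitz and vanishes at zero, so it is linear. With $T=D\Theta(0)$, we obtain $\Theta=T$ on $W$.

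By (4) with $p=1$, both $\Theta_i(w)$ and $(Tw)_i$ are Lipschitz for the norm $\sum_je^{-\alpha|j-i|}|w_j|$. The space $W$ is dense in $\ell^2$ for this norm. Indeed, a continuous functional that annihilates $W$ is an exponentially decaying sequence whose transform vanishes on $\Omega$. That transform is analytic, so it is zero. Hence $\Theta=T$ on all of $\ell^2$.

*Step 4: $T$ is a scalar.* Differentiating $E'=TE$ gives

$$H'(x)=TH(x)\tag{5}$$

for $x\in x^0+\ell^2$. Each column of (5) depends on finitely many pixels, so (5) holds for every $x$.

At $x=0$, both Hessians are convolutions. Their symbols $h\ge\mu$ and $h'$ are real trigonometric polynomials. So $T$ is the symmetric convolution with symbol $h'/h$. Since $H'(x)$ is symmetric, (5) shows that $T$ commutes with every $H(x)$.

Because $f$ is not affine, some finitely supported $x$ has $H(x)-H(0)\ne0$. This difference has finite rank, and $T$ preserves its range. Hence $T$ has an eigenvector in $\ell^2$, with a real eigenvalue $\beta$. Then $h'=\beta h$ on a set of positive measure, and therefore everywhere. So $T=\beta I$, and (5) gives $\nabla f'=\beta\nabla f$. ∎

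### A.3 Proof of Theorem 1 and Corollary 2

The last assertion of Theorem 1 follows from (1). For the first, there is a finite family of balls of radius $\delta/2$ such that every ball of radius $\delta$ contains one of them. It therefore suffices to treat one fixed ball $U$.

Choose a smooth $\chi:\mathbb T^d\to[0,1]$ with $\{\chi>0\}=U$, and let $\Phi$ be the convolution with symbol $\chi$. Its kernel on $\Lambda$ is the periodization of a summable kernel on $\mathbb Z^d$. The seminorm $\mathcal D(y)=n^{-1}\|\Phi y\|_1$ thus satisfies

$$\mathcal D(y)\le n^{-1/2}\|P_Uy\|,\qquad \mathcal D(y)\le C_\chi\,n^{-1}\|y\|_1.\tag{6}$$

The map $\Psi(x)=A^\top Ax+\nabla R(x)$ is $\mu$-strongly monotone, and $\Psi(\hat x(b))=A^\top b$. So the solver is $\mu^{-1}$-Lipschitz, and $\|\hat x(b)\|\le\mu^{-1}(\|A^\top b\|+|f(0)|\sqrt n)$. Since $\operatorname{tr}A^\top A\le n$, we get

$$\mathbb E\|\hat x(b)\|^2\le C_0n.\tag{7}$$

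Let $L$ be a common Lipschitz constant of $\mathcal F$. Every $\nabla R'$ is then Lipschitz with constant $M'=L|S|^{1/2}$.

**Step 1: a lower bound in expectation.** Fix $f'\in\mathcal F$. We claim that there is $\eta>0$ such that $\mathbb E\,\mathcal D(\nabla R'(\hat x(b)))\ge\eta$ for all large $N$ and all admissible $A$ and $b_0$.

Suppose instead that this expectation tends to zero along a sequence with $N\to\infty$. Write $Y(b)=\Phi\nabla R'(\hat x(b))$, and let $i$ be a uniformly random pixel, independent of $b$. Then $\mathbb E|Y(b)_{i+j}|\to0$ for every $j\in\mathbb Z^d$.

Let $v$ and $g$ be finitely supported sequences with rational entries, and let $v^i$ and $g^i$ be their copies on $\Lambda$ centered at $i$. Since $K^2\preceq A^\top A$, we have $|\langle Kg^i,y\rangle|\le\|g\|\|Ay\|$ for all $y$. So $Kg^i$ is the image under $A^\top$ of a vector of norm at most $\|g\|$. We can therefore choose $\zeta^i$, not depending on $b$, with

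$$A^\top\zeta^i=A^\top Av^i+Kg^i,\qquad\|\zeta^i\|\le\|v\|+\|g\|.$$

Given $i$, the likelihood ratio of $b+\zeta^i$ with respect to $b$ has second moment $e^{\|\zeta^i\|^2/\sigma^2}$. By Cauchy–Schwarz,

$$\mathbb E|Y(b+\zeta^i)_{i+j}|^{1/2}\le e^{(\|v\|+\|g\|)^2/(2\sigma^2)}\big(\mathbb E|Y(b)_{i+j}|\big)^{1/2}\longrightarrow0 .$$

Hence $\operatorname{err}(v,g,j):=|Y(b)_{i+j}|+|Y(b+\zeta^i)_{i+j}|$ tends to zero in probability.

Write $x=\hat x(b)$ and $E_N=\nabla R(x+v^i)-\nabla R(x)$, and define $E_N'$ likewise. The choice of $\zeta^i$ gives

$$\Psi(\hat x(b+\zeta^i))-\Psi(x+v^i)=Kg^i-E_N .$$

Strong monotonicity yields $\|\hat x(b+\zeta^i)-x-v^i\|\le\mu^{-1}\|Kg^i-E_N\|$. Since $\|\Phi\|\le1$, it follows that

$$|(\Phi E_N')_{i+j}|\le\frac{M'}\mu\|Kg^i-E_N\|+\operatorname{err}(v,g,j).\tag{8}$$

Enumerate the countably many errors as $\operatorname{err}_q$, setting an error to zero while its supports do not fit in $\Lambda$. The mean of $\sum_q2^{-q}\min(1,\operatorname{err}_q)$ tends to zero. By (7), the mean of $\sum_{j\in\mathbb Z^d}2^{-|j|}x_{i+j}^2$ stays bounded. Markov's inequality lets us select, for each $N$, a realization of $(i,b)$ such that the first sum tends to zero and the second stays bounded.

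Along a subsequence, $x_{i+j}\to x^0_j$ for every $j$. After recentering, $E_N$ and $E_N'$ have a fixed finite support and converge to $E(v)$ and $E'(v)$, formed at $x^0$. By Parseval's identity and the convergence of Riemann sums, (8) becomes

$$|(\Phi E'(v))_j|\le\frac{M'}\mu\|Kg-E(v)\|\qquad\text{for all }j\in\mathbb Z^d .$$

Both sides are continuous in $v,g\in\ell^2$, so the inequality holds for all of them. If $E(v)\in W$, a suitable $g$ makes the right side arbitrarily small, and so $\Phi E'(v)=0$. Lemma 7 gives $f'\in[f]$, a contradiction.

**Step 2: concentration.** By (6), the map $\xi\mapsto\mathcal D(\nabla R'(\hat x(b_0+\sigma\xi)))$ is Lipschitz with constant $\sigma M'/(\mu\sqrt n)$. The map $\xi\mapsto\|\hat x(b_0+\sigma\xi)\|$ is Lipschitz with constant $\sigma/\mu$. By Step 1 and (7), outside an event of probability at most $2e^{-c'n}$ with $c'>0$,

$$\mathcal D(\nabla R'(\hat x(b)))\ge\eta/2,\qquad\|\hat x(b)\|^2\le C_1n.\tag{9}$$

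**Step 3: uniformity over the class.** Suppose that $f''\in\mathcal F$ satisfies $|f''-f'|\le\epsilon$ on the Euclidean ball of radius $t$. Then $|f''(p)-f'(p)|\le\epsilon+2L\|p\|^2/t$ for all $p$. On the event (9), inequality (6) gives

$$\mathcal D\big(\nabla R''(\hat x(b))-\nabla R'(\hat x(b))\big)\le C_\chi\big(\epsilon+2L|S|C_1/t\big).$$

This is at most $\eta/4$ for small $\epsilon$ and large $t$. So the lower bound $\eta/4$ holds on a neighborhood of $f'$ that does not depend on $N$. Finitely many such neighborhoods cover $\mathcal F$. A union bound and (6) prove Theorem 1. ∎

**Proof of Corollary 2.** For (a), apply Theorem 1 to the list without $f$, and note that each score is Lipschitz in $x$ with constant $O(n^{-1/2})$. For (b), apply it to $\mathcal C\setminus\mathcal O$. For (c), apply it to the unit sphere of a linear complement of $[f]$ in $\mathcal V$. The linear map $f'\mapsto P_U\nabla R'(\hat x(b))$ is then injective on that complement, and it vanishes on $[f]$. ∎

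### A.4 Unique continuation without convexity

If $H$ is not invertible, the decay estimate (3) is unavailable. We instead exploit the freedom to modify $K$ inside the measured band. This costs a logarithm in the decay rate, which Denjoy's theorem can absorb.

**Lemma 8 (Unique continuation).** *Let $H$ be a bounded, symmetric, $r$-local operator on $\ell^2$ with $K+H\succeq\mu I$. If $z\in\ell^2$ satisfies $Kz=0$ and $u=Hz$ is finitely supported, then $z=0$.*

*Proof.* The condition $Kz=0$ means that $\tilde z=0$ almost everywhere on $\Omega$. Mollifying $(k-\mu/8)_+$ gives a smooth even function $k_0$, with compact support in $\Omega$, such that $\|k-k_0\|_\infty\le\mu/4$. Let $\phi$ be its kernel, which decays rapidly. Choose $\varrho>0$ such that every shift of $k_0$ by at most $\varrho$ is supported in $\Omega$ and is uniformly within $\mu/4$ of $k_0$.

Let $\epsilon_0\le\min(1,\varrho/6)$ be a small positive constant, fixed below. For an integer $L\ge3$, put $\epsilon=\epsilon_0/\log L$ and

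$$\phi_L(j)=\phi(j)\prod_{l=1}^d\prod_{q=1}^L\operatorname{sinc}\frac{3\epsilon j_l}{q},\qquad w(j)=\epsilon\min(|j|,L).$$

Let $K_L$ be the convolution with kernel $\phi_L$. Its symbol is an average of shifts of $k_0$ by at most $3\epsilon(1+\log L)\le\varrho$. Hence

$$K_Lz=0,\qquad K_L+H\succeq\tfrac\mu2I .$$

In a coordinate with $|j_l|=|j|$, every factor with $q\le w(j)$ has modulus at most $1/3$. Since $w(j)\le L$, this gives $|\phi_L(j)|\le e^{1-w(j)}|\phi(j)|$.

The weight $w$ is bounded, and $|w(i)-w(j)|\le w(i-j)$. The $(i,j)$ entry of $e^wK_Le^{-w}-K_L$ therefore has modulus at most

$$|\phi_L(i-j)|\big(e^{w(i-j)}-1\big)\le e\,\epsilon\,|i-j|\,|\phi(i-j)| .$$

The matrix $e^wHe^{-w}-H$ is $r$-local, with entries of modulus at most $\|H\|(e^{\epsilon r}-1)$. By the Schur test, conjugation by $e^w$ changes $K_L+H$ by at most $C\epsilon_0$ in norm, where $C$ depends on neither $L$ nor $\epsilon_0$. Fix $\epsilon_0$ with $C\epsilon_0\le\mu/4$.

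The conjugated operator maps $e^wz$ to $e^wu$, so $\|e^wz\|\le\frac4\mu\|e^wu\|$. The right side is bounded independently of $L$, because $u$ is finitely supported and $w(j)\le|j|$. Choosing $L=|j|$ yields

$$|z_j|\le C\exp\Big(-\epsilon_0\frac{|j|}{\log|j|}\Big)\qquad(|j|\ge3).\tag{10}$$

For $t\ge3$ and $p\ge2$, write $t/\log t=ps$. Then $t\le2ps\log(ps)\le2ps(\log p+s)$, and so

$$t^pe^{-\epsilon_0t/(2\log t)}\le\big[2ps(\log p+s)e^{-\epsilon_0s/2}\big]^p\le(Cp\log p)^p .$$

The remaining half of the exponential in (10) is summable over $\mathbb Z^d$. Hence $\sum_j|j|^p|z_j|\le(Cp\log p)^p$ for a larger $C$. The restriction of $\tilde z$ to any line through a point of $\Omega$ thus satisfies the hypotheses of Denjoy's theorem. So $\tilde z=0$. ∎

### A.5 Proofs of Theorems 3 and 4

**Theorem 3(a).** Suppose the claim fails. Then there are grids with $N_\nu\to\infty$, admissible $A_\nu$ and $H_\nu$, and unit vectors $u_\nu$ supported in windows, such that $z_\nu=G_\nu^{-1}u_\nu$ satisfies $\|A_\nu z_\nu\|\to0$. The assumptions are invariant under translation, so we may take each window to be $S$. Identify each grid with a centered cube in $\mathbb Z^d$.

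We have $\|z_\nu\|\le1/\mu$. Along a subsequence, the entries of $z_\nu$, $u_\nu$ and $H_\nu$ converge. The limits are some $z\in\ell^2$, a unit vector $u$ supported in $S$, and a bounded symmetric $r$-local operator $H$. From $H_\nu z_\nu=u_\nu-A_\nu^\top A_\nu z_\nu$ we obtain $Hz=u$.

Let $K_\nu$ denote $K$ on the $\nu$-th grid. For finitely supported $v$,

$$\langle v,K_\nu v\rangle\to\langle v,Kv\rangle,\qquad\langle v,K_\nu z_\nu\rangle\to\langle v,Kz\rangle .$$

These limits are immediate when $k$ is a trigonometric polynomial, and they follow in general by uniform approximation. The first gives $K+H\succeq\mu I$. The second gives $Kz=0$, because $\|K_\nu z_\nu\|\le\|A_\nu z_\nu\|$. Lemma 8 yields $z=0$, which contradicts $Hz=u\ne0$.

**Theorem 3(b).** Put $\Delta=H'-H$ and $G'=G+\Delta$. Since $G\Gamma G=A^\top A=G'\Gamma'G'$,

$$G'(\Gamma-\Gamma')G'=\Delta\Gamma G'+G\Gamma\Delta .$$

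Multiply by $G^{-1}$ on the left and by $G'^{-1}\Delta$ on the right, and take traces:

$$\operatorname{tr}\big[G^{-1}G'(\Gamma-\Gamma')\Delta\big]=\operatorname{tr}\big[(G^{-1}+G'^{-1})\Delta\Gamma\Delta\big]\ge\frac{2}{1+M}\|J^\top\Delta\|_F^2 .$$

Each column of $\Delta$ is supported in a window, so part (a) gives $\|J^\top\Delta\|_F\ge c\|\Delta\|_F$. The left side is at most $\frac{1+M}{\mu}\|\Gamma-\Gamma'\|_F\|\Delta\|_F$. The estimate follows.

**Theorem 3(c).** By part (a), the map $b\mapsto\hat x(b)_{i+S}$ has a surjective derivative at $b_0$. It therefore maps neighborhoods of $b_0$ onto neighborhoods of $(\hat x_0)_{i+S}$. By (1), the function $\partial_iR-\partial_iR'$ vanishes at $\hat x(b)$ for $b$ near $b_0$. It depends only on the window $i+S$, so it vanishes near $\hat x_0$. Intersecting these neighborhoods over $i$ proves the first assertion. The identity theorem proves the second. ∎

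**Theorem 4.** First let $R$ be $C^2$. Assumption A3 then holds at every image. So $F(b)=\hat x(b)_{i+S}$ is $C^1$, and $\|DF(b)^\top u\|\ge c\|u\|$ for all $b$ and $u$.

Following Ekeland (1974), let $b$ minimize the coercive function $\|F(b)-p\|+\frac c2\|b-b_0\|$. If $F(b)\ne p$, the first term has a gradient of norm at least $c$, and a small step against this gradient decreases the sum. Hence $F(b)=p$. Comparing with the value at $b_0$ gives the bound on $\|b-b_0\|$.

For general $R$, convolve it with a smooth probability density supported in the Euclidean ball of radius $t$. This preserves locality, the Lipschitz bound and the strong convexity condition. It changes the gradient by at most $Mt$, and hence the solver by at most $Mt/\mu$. The measurements found above stay bounded as $t\to0$, and any limit point has the required properties.

Finally, let an $r$-local $R'$ have the same solver. By (1), the functions $\partial_iR$ and $\partial_iR'$ agree at every reachable patch. All patches are reachable, so $\nabla R=\nabla R'$ everywhere. ∎

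### A.6 Proofs of Propositions 5 and 6

**Proposition 5(a).** Let $h,h'>0$ be the symbols of the two Hessians. The solver of $(A,R)$ is the convolution with symbol $t=a/(a^2+h)$. For small $\theta>0$, the function

$$a'=\frac{2\theta th'}{1+\sqrt{1-4\theta^2t^2h'}}$$

is continuous and even, takes values in $[0,1]$, and has the same zeros as $a$. It satisfies $a'/(a'^2+h')=\theta t$, which is the claim.

**Proposition 5(b).** For $R=\frac12\|x\|^2$, Equation (1) places every output in the range of $A^\top$, which is orthogonal to $z$. Adding the $r$-local term $\frac12\langle z,x\rangle^2$ therefore leaves the solver unchanged.

**Proposition 5(c).** Let $d=1$ and $N\equiv2\pmod4$, and let $A$ be the projector onto the frequencies $|\omega|<\pi/2$. Assumption A1 holds with $k=\max(\cos\omega,0)$. Let $Z$ be multiplication by $(-1)^i$. It exchanges each measured frequency $\omega$ with the unmeasured frequency $\omega+\pi$, and these pairs exhaust the grid frequencies.

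Take $R(x)=\frac12\sum_{i\text{ even}}x_i^2$, so that $H=(I+Z)/2$. On each pair of frequencies, $A^\top A+H$ acts as

$$\begin{pmatrix}3/2&1/2\\1/2&1/2\end{pmatrix}\succeq(1-2^{-1/2})I .$$

The image $x=(I-Z)Ab$ satisfies $Ax=Ab$ and vanishes at the even pixels. It thus minimizes both terms of the objective. So $R$ and $2R$ have the same solver, and the same response, for arbitrarily large $N$. ∎

**Proposition 6.** Let $A$ sum the pixels in each residue class modulo $L$, and let $H$ be the Hessian at any image. For a unit vector $u$ supported in a window, we have $\|Au\|=1$ and

$$\langle Au,AH^{-1}u\rangle=\sum_{j\in L\mathbb Z^d/N\mathbb Z^d}\langle u(\cdot-j),H^{-1}u\rangle .$$

The term $j=0$ is at least $1/M$. We may assume $L\ge4r$, so that in every other term the supports of $u$ and $u(\cdot-j)$ are at distance at least $|j|/2$. By (3), the absolute values of these terms sum to at most

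$$\mu^{-1}\sum_{q\in\mathbb Z^d\setminus\{0\}}e^{-|q|L/(2r\kappa)}\le\mu^{-1}\sum_{q\ne0}\kappa^{-C_d|q|/2}\le\frac1{2M}$$

when $C_d$ is large. Thus $\|AH^{-1}u\|\ge1/(2M)$. Since $AG^{-1}=(I+AH^{-1}A^\top)^{-1}AH^{-1}$, the inequality of Theorem 3(a) holds at every image, with $c=[2M(1+\|A\|^2/\mu)]^{-1}$. The $C^2$ case of the proof of Theorem 4 uses only this inequality and the strong convexity of the objective, so it gives the conclusion. ∎
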